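# Rare, well-separated states in optimal variational autoencoders and the rate at which they are generated

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generative model used for discovery is expected to produce uncommon states about as often as they occur. Here we determine this rate for well-separated states at the global optimum of the standard variational autoencoder (VAE). The prior is a fixed Gaussian, the posteriors are diagonal or full Gaussians, and reconstruction is measured by squared error with a fixed weight. The encoder and decoder are unrestricted, and the latent dimension is arbitrary but fixed.

Let a bounded class of frequency $\varepsilon\to0$ be added to any compactly supported data distribution, at Flory–Huggins coupling $\chi\to\infty$. We prove that the class becomes resolved at $\chi\sim\theta\ln(1/\varepsilon)$. Above this threshold, and as long as $\varepsilon\ln\chi\to0$, it is generated with probability $(\varepsilon/\chi)^{\theta+o(1)}$. The same exponent $\theta\in(0,1]$ enters both laws, and it is determined by the optimal encoding of the common data alone. When $\varepsilon\ln\chi\to\infty$, the probability is $\exp[-(1+o(1))/2\varepsilon]$ whatever the common data.

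For two prototypes, with $\chi$ at most a power of $1/\varepsilon$, we locate the threshold to within $o(1)$ and obtain the generated frequency $(1+o(1))\varepsilon/\chi$ above it. For mixtures with fixed frequencies, finite-variance components and diverging separation, the optimum reduces to hard rods in a harmonic trap. In this limit reconstruction is perfect, yet the 5% minority of a two-class mixture is generated about twice in $10^5$ draws. Beside two equally common classes, an arbitrarily rare third class is generated at least 2% of the time.

## 1. Introduction

Variational autoencoders [1–3] are used in the physical sciences both to organize observations and to propose new structures [4, 5]. The states of greatest interest are often uncommon: a defect in a regular lattice, a minority phase, or an exceptional molecule. For such a state one needs to know whether the trained model keeps it distinct, and how often the model produces it when the prior is sampled.

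Kalinin [6] recently placed these questions in a thermodynamic setting. For prototype data, the VAE objective contains the Flory–Huggins mixing free energy [7, 8], with squared distances between prototypes as the couplings $\chi$. Numerical optimization of the two-class model showed that a class of frequency $\varepsilon$ separates near $\chi\approx1.6\ln(1/\varepsilon)$, and that it can receive much less prior mass than its share of the data. The same work derived the two-class posterior widths at strong separation and found stacked layouts for anisotropic posteriors. These calculations leave open the law of the generated frequency, the global optimality of the layouts, and the behavior of data that are not prototypes.

Other theory addresses neighboring questions. The mismatch between the aggregate posterior and the prior is well documented and motivates learned priors [9, 10]. Lipschitz bounds limit the ability of a generator to fit separated modes [11]. For full-dimensional densities, Dai and Wipf [12] constructed Gaussian VAEs that recover the data distribution as the decoder variance vanishes. At fixed variance, Yacoby et al [13] gave conditions and examples in which the global optimum misestimates the data distribution, and Shekhovtsov et al [14] characterized the models for which the variational bound is exact. None of these results gives the rate at which an optimal VAE generates a rare state.

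Here we obtain that rate in the limit of large separation, with no ansatz for the latent layout. The error can have either sign and can be arbitrarily large as a ratio. Because the results concern the global optimum over all encoders and decoders, the error is a property of the objective.

Section 2 defines the model. Section 3 treats a rare class added to arbitrary bounded data, and Section 4 treats several classes at strong separation. Section 5 discusses generation and reweighting, and Section 6 concludes. The Supplementary Information contains the proofs.

## 2. Model and definitions

### 2.1 Objective and data

The prior is $p=\mathcal N(0,I_d)$, with $d\ge1$ fixed. The encoder assigns to each observation $x\in\mathbb R^n$ a posterior $q_x$ from a family $\mathcal G$. This family is either all nondegenerate Gaussians or all those with diagonal covariance, and every result holds for both choices. The encoder and the decoder $f$ are arbitrary measurable maps.

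We measure the data in units in which $2\beta\sigma_x^2=1$, where $\beta$ is the KL weight and $\sigma_x^2$ is the likelihood variance. The objective is then

$$\mathcal L=\mathbb E|X-f(Z)|^2+\mathbb E\,\mathrm{KL}(q_X),\qquad Z\sim q_X. \tag{1}$$

For a posterior with mean $\mu$ and principal standard deviations $s_i$, the divergence from the prior is

$$\mathrm{KL}(q)=\tfrac12|\mu|^2+\sum_{i=1}^d\left[\tfrac12(s_i^2-1)-\ln s_i\right]. \tag{2}$$

The data consist of $K\ge2$ classes with frequencies $\pi_j>0$. An observation from class $j$ is

$$X=a_j+\xi,\qquad a_j=\sqrt\chi\,\alpha_j. \tag{3}$$

The $\alpha_j$ are fixed distinct vectors. The law of $\xi$, called the *shape* of the class, is fixed, may depend on $j$ and has a finite second moment. A prototype has $\xi=0$. We always let $\chi\to\infty$, which for prototypes is the same as letting $\beta\to0$.

### 2.2 Domains and generated frequencies

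The *domain* $D_j$ is the set of latent points whose decoded output is closer to $a_j$ than to any other center. The *generated frequency* of class $j$ is $\hat\pi_j=p(D_j)$. The class is *resolved* if the code $Z$ of one of its observations falls in $D_j$ with probability tending to one. It is *dissolved* if this probability tends to zero.

A sequence of VAEs is *optimal* if its loss exceeds the infimum of (1) by $o(\min_j\pi_j)$. Exact minimizers are included. The decoder of an exact minimizer is the conditional mean $\mathbb E[X\mid Z=z]$, and we say explicitly when this property is used.

### 2.3 The tail exponent of the common data

In Section 3 there are two classes. The *host* has center $a_0=0$, frequency $1-\varepsilon$ and any compactly supported shape. It may itself contain many clusters and continuous factors. The rare class has frequency $\varepsilon$, a compactly supported shape and a center with $|a_1|^2=\chi$. We write $\hat\varepsilon$ for its generated frequency.

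A *host state* $\nu$ is a joint law of a host observation and its posterior. Let $H(\nu)$ be the loss (1) of the host alone, with the conditional-mean decoder. The *tail exponent* $\theta(\nu)\in(0,1]$ is defined by

$$\frac1{\theta(\nu)}=\max\Big\{1,\ \max_{|e|=1}\ \inf_q\ e^\top\Sigma_q^{-1}e\Big\}, \tag{4}$$

where $q$ runs over the support of the law of the posterior and $\Sigma_q$ is its covariance. For $d=1$, $\theta$ is the largest posterior variance, capped at one. For $\lambda\ge0$ set

$$G(\lambda)=\min_\nu\,[H(\nu)+\lambda\theta(\nu)], \tag{5}$$

and let $\theta_\lambda$ be the smallest tail exponent among the minimizers. Both minima exist (Section S1). The function $G$ is concave, so it is differentiable outside a countable set. The number $\theta_0$ depends only on the optimal VAEs of the host without the rare class.

## 3. A rare class in an arbitrary host

### 3.1 Binodal and generation law

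**Theorem 1.** *In the setting of Section 2.3, let $\varepsilon\to0$ and $\chi\to\infty$, and put $L=\ln(\chi/\varepsilon)$. Every optimal sequence has the following properties.*

*(a) If $\limsup\chi/\ln(1/\varepsilon)<\theta_0$, the rare class is dissolved.*

*(b) Suppose $\liminf\chi/\ln(1/\varepsilon)>\theta_0$ and $\varepsilon L\to\lambda<\infty$, where $\lambda=0$ or $G$ is differentiable at $\lambda$. Then the rare class is resolved and*

$$\hat\varepsilon=(\varepsilon/\chi)^{\theta_\lambda+o(1)}. \tag{6}$$

*(c) If $\varepsilon L\to\infty$, the rare class is resolved and*

$$\hat\varepsilon=\exp\left[-\frac{1+o(1)}{2\varepsilon}\right]. \tag{7}$$

The mechanism is as follows. A host observation that strays into the rare domain costs about $\chi$, so the host may enter that domain only with probability near $\varepsilon/\chi$. In its most rapidly decaying direction, the aggregate posterior of the host falls off as the power $1/\theta$ of the prior. The largest admissible domain therefore has prior mass $(\varepsilon/\chi)^\theta$.

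Encoding an observation in this domain costs $\theta L$, whereas ignoring it costs $\chi$. The two costs are equal at the binodal. When $\varepsilon L$ is of order one, the host narrows its posteriors to make room, as described by (5).

### 3.2 Dependence on the host

For a host consisting of one prototype, $G(\lambda)=\frac12\ln(1+2\lambda)$ and $\theta_\lambda=1/(1+2\lambda)$. Parts (b) and (c) then combine into one formula, valid whenever $\liminf\chi/\ln(1/\varepsilon)>1$:

$$\ln\frac1{\hat\varepsilon}=(1+o(1))\,\frac{\ln(\chi/\varepsilon)}{1+2\varepsilon\ln(\chi/\varepsilon)}. \tag{8}$$

At $\varepsilon=0.05$ the leading term gives $\hat\varepsilon=1.8\%$ for $\chi=40$ and $0.5\%$ for $\chi=4000$. The numerical values in [6] are 0.9% and 0.2%.

A structured host can reverse the sign of the error. Suppose it consists of two or more prototypes of the form (3), with a large but fixed internal coupling $\chi_h$. Then $\theta_0=O(1/\ln\chi_h)$ (Section S4.5). A rare class slightly above its binodal is generated with probability $\varepsilon^{\theta_0+o(1)}$, which is far larger than $\varepsilon$.

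### 3.3 The two-class solution

Equation (6) does not see factors that are logarithmic in $\varepsilon$. For two prototypes these can be determined as well. Let $\chi_b$ be the large root of

$$\chi_b=\ln\frac{\chi_b}{\varepsilon}+\frac12\ln\left(\frac{4e}{\pi}\ln\chi_b\right). \tag{9}$$

**Theorem 2.** *Let both classes be prototypes. Let $\varepsilon\to0$ and $\chi\to\infty$, with $\chi$ at most a fixed power of $1/\varepsilon$. Consider an optimal sequence with conditional-mean decoders. If $\limsup(\chi-\chi_b)<0$, both posteriors converge to the prior. If $\liminf(\chi-\chi_b)>0$, the rare class is resolved and*

$$\hat\varepsilon=(1+o(1))\,\frac\varepsilon\chi. \tag{10}$$

Equation (9) gives $\chi_b=6.27$ at $\varepsilon=0.03$ and $7.61$ at $\varepsilon=0.01$, against the computed values 5.94 and 7.46 in [6]. The prefactor 1.6 found there is thus a finite-frequency value of a ratio that tends slowly to one. By (10), making a resolved rare prototype more distinctive lowers the rate at which it is generated.

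## 4. Several classes at strong separation

### 4.1 Hard rods in a trap

We now hold the frequencies fixed. The limiting problem is a variant of the hard-rod gas [15] in which the rod lengths are free. Take disjoint intervals $I_j=(m_j-b_j,m_j+b_j)$ and minimize

$$E(m,b)=\sum_j\pi_j\left(\tfrac12m_j^2-\ln b_j\right). \tag{11}$$

For each ordering of the rods this is a strictly convex problem. We call its global minimizers *ground states* and write $E^*$ for the minimum. Let $\gamma$ be the standard Gaussian measure on the line and $\bar\Phi(w)=\gamma((w,\infty))$.

**Theorem 3.** *Fix $K\ge2$ frequencies and arbitrary shapes with finite second moments, and let $\chi\to\infty$. Along every optimal sequence the reconstruction error tends to zero, and*

$$\mathcal L=\tfrac12\ln(2\ln\chi)-\tfrac12+E^*+o(1). \tag{12}$$

*Every subsequence has a further subsequence for which there are a unit vector $e$ and a ground state with $p(\{e\cdot z\in I_j\}\setminus D_j)\to0$ for all $j$. In particular,*

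$$\gamma(I_j)-o(1)\le\hat\pi_j\le1-\sum_{i\ne j}\gamma(I_i)+o(1). \tag{13}$$

*For prototypes with conditional-mean decoders, $\hat\pi_j$ converges along this subsequence to the $\gamma$-measure of the set where $|y-m_j|/b_j$ is smallest among the classes.*

The rod problem does not involve the shapes, the relative positions of the centers or the latent dimension. The stacked form was anticipated in [6], and the ability of one latent coordinate to store a finite dataset was noted in [16].

### 4.2 Suppression and amplification

For two classes with minority frequency $\varepsilon$, the rod lengths are proportional to the frequencies, as in the width calculation of [6]. Put $w=(1-2\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$. Up to reflection, the rods are $(-\sqrt{w^2+4},\,w)$ and $(w,\sqrt{w^2+4})$. Hence

$$|\hat\varepsilon-\bar\Phi(w)|\le\bar\Phi\big(\sqrt{w^2+4}\big)+o(1). \tag{14}$$

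For $\varepsilon=0.05$ the generated frequency eventually lies between $1.5\times10^{-5}$ and $2.1\times10^{-5}$.

With at least two common classes, the outcome is the opposite.

**Corollary 4.** *Add a class of frequency $\varepsilon$ to two or more classes with fixed relative frequencies. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, all optimal sequences satisfy $\liminf_{\chi\to\infty}\hat\varepsilon\ge c$. For two equally common classes one may take $c=0.02$.*

The common rods occupy a bounded interval. The rare class takes the adjacent unused part of the prior, however small its own frequency.

## 5. Consequences for generation and reweighting

Theorem 3 includes a correctly specified model. Take $\beta=1$ and Gaussian shapes with covariance $\sigma_x^2I$. A piecewise-constant decoder then reproduces the data distribution exactly. The objective nevertheless prefers a decoder with the class weights described by (13).

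Reconstruction tests do not reveal this failure, because every class is resolved. For the same reason, sampling the aggregate posterior in place of the prior restores the true frequencies in Theorem 3. This gives a quantitative reason to use learned priors or two-stage sampling [10, 12] when rates of occurrence matter.

Weighting the entire per-example objective is equivalent to changing the class frequencies [6], so the results also describe weighted retraining [17]. The response is far from proportional. By (14), a strongly separated minority needs a training share of about 12% to be generated 1% of the time. In the setting of Corollary 4, no small positive weight suppresses an unwanted class in the limit of strong separation.

## 6. Conclusions

We determined when a globally optimal Gaussian VAE resolves a rare, well-separated class in a bounded host, and at what exponential rate it generates that class. One exponent of the host controls both quantities. Two prototypes admit sharp asymptotics, and strongly separated mixtures reduce to a finite problem of rods in a trap. The prior mass of a rare state is set by the space that the common data leave unused, and it should not be read as an estimate of how often the state occurs.

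## Supplementary Information

Constants $c,C>0$ may depend on $d$ and on the fixed parameters of the data. We pass to subsequences freely, since it suffices to prove each limit along a subsequence of every subsequence.

The data-processing inequality for a set $A$ and its complement gives

$$\mathrm{KL}(q)\ge q(A)\ln\frac1{p(A)}-\ln2. \tag{S1}$$

Trial encoders may choose their posterior at random. For a fixed bounded decoder the per-example loss is continuous in $(x,q)$. Selecting a nearly best $q$ from a countable dense set therefore gives a deterministic encoder that does as well, up to an arbitrarily small error.

### S1 The host problem

Let $\mathcal C$ be the convex hull of the support of the host, and let $\bar q=\mathbb E_\nu q$ be the aggregate posterior of a host state.

**Lemma S1.** *Let $\nu_k\to\nu$ weakly. Then $H(\nu)\le\liminf H(\nu_k)$ and $\theta(\nu)\le\liminf\theta(\nu_k)$. If $L_k\to\infty$ and $\bar q_k(A_k)\le e^{-(1-o(1))L_k}$, then $p(A_k)\le e^{-(\theta(\nu)-o(1))L_k}$.*

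*Proof.* The KL term is the integral of a nonnegative continuous function, so it is lower semicontinuous. The reconstruction term is $\mathbb E|X|^2-\int|v|^2/\bar q$, where $v(z)=\mathbb E_\nu[Xq(z)]$. The map $(x,q)\mapsto(xq,q)$ is bounded and continuous into $L^1$, so $(v_k,\bar q_k)\to(v,\bar q)$ in $L^1$. The function $|v|^2/\bar q$ is Lipschitz on the cone $|v|\le C\bar q$. Hence the reconstruction term converges.

Fix $0<\theta'<\theta(\nu)$. For each unit vector $e$, some $q$ in the support satisfies $e^\top\Sigma_q^{-1}e<1/\theta'$. This inequality persists, with a margin, on a neighborhood of $e$ and a relatively compact open neighborhood of $q$. Finitely many of the former cover the sphere, and each of the corresponding latter eventually has $\nu_k$-mass at least $c$. Thus, for large $k$,

$$\theta(\nu_k)\ge\theta'\qquad\text{and}\qquad\bar q_k(z)\ge c\,e^{-|z|^2/2\theta'}\quad\text{for all }z.$$

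On the ball $|z|^2\le2\theta'L_k$ this gives $p/\bar q_k\le Ce^{(1-\theta')L_k}$. The exterior of the ball has prior mass $e^{-(\theta'-o(1))L_k}$. Therefore $p(A_k)\le e^{-(\theta'-o(1))L_k}$. Let $\theta'\uparrow\theta(\nu)$. ∎

The sublevel sets of KL are compact in $\mathcal G$, so host states with bounded $H$ form a tight family. By Lemma S1 the minimizers of (5) form a nonempty compact set, on which $\theta$ attains its minimum. The exponent of any minimizer is a supergradient of $G$. If $G$ is differentiable at $\lambda>0$, all minimizers therefore have exponent $\theta_\lambda$.

The posteriors of a minimizer lie in a compact subset of $\mathcal G$. To see this, let $\theta$ be its exponent and keep its decoder, which takes values in $\mathcal C$. Replace by $\mathcal N(0,\theta I)$ every posterior with

$$\mathrm{KL}(q)>\operatorname{diam}(\mathcal C)^2+\mathrm{KL}(\mathcal N(0,\theta I)).$$

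This does not raise the exponent, and it strictly lowers $H$ if such posteriors have positive mass.

For a single prototype, $H=\mathbb E\,\mathrm{KL}$. If $\theta(\nu)=\theta<1$, every posterior has a principal variance at most $\theta$, so $H\ge\frac12(\theta-1-\ln\theta)$. Equality holds for $\mathcal N(0,\operatorname{diag}(\theta,1,\dots,1))$. Minimizing (5) gives the formulas of Section 3.2.

### S2 Proof of Theorem 1(a) and (b)

In case (a) we have $\varepsilon L\to0$, and we put $\lambda=0$.

#### S2.1 Trial states

Keep an optimal VAE of the host and encode the rare class by the prior. This gives

$$\mathcal L\le(1-\varepsilon)G(0)+\varepsilon\chi(1+o(1)). \tag{S2}$$

Next take a minimizer $\nu^*$ of (5) with exponent $\theta_\lambda$, and fix $\eta>0$. We choose a latent ball $A$ as follows.

- If $\theta_\lambda<1$, let $e$ attain the maximum in (4). Let $A$ be the unit ball centered at $re$, where $r^2=2(\theta_\lambda+\eta)L$. Since the posteriors lie in a compact set, $\bar q(A)\le e^{-r^2/2\theta_\lambda+O(r)}\le e^{-L}$.
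- If $\theta_\lambda=1$, let $A$ be the ball of volume $e^{-L}$ centered at the origin. Then $\bar q(A)=O(e^{-L})$.

Change the decoder to $a_1$ on $A$. Encode the rare class by an isotropic Gaussian at the center of $A$, with standard deviation equal to the radius divided by $L$. Its KL cost is at most $(\theta_\lambda+\eta)L+O(\ln L)$. Its reconstruction error is $O(1+\chi e^{-L^2/4})=O(1)$. The loss of the host rises by $O(\chi e^{-L})=O(\varepsilon)$. Letting $\eta\downarrow0$ gives

$$\mathcal L\le(1-\varepsilon)H(\nu^*)+\varepsilon L(\theta_\lambda+o(1)). \tag{S3}$$

#### S2.2 Bounds for an arbitrary optimal sequence

Write $\mathcal L=(1-\varepsilon)\mathcal L_0+\varepsilon\mathcal L_1$ in terms of the mean losses of the two classes, and let $\nu_k$ be the host states of the sequence. Let $\Pi$ be the projection onto $\mathcal C$. For $x\in\mathcal C$, convexity gives $|x-f|^2\ge|x-\Pi f|^2+|f-\Pi f|^2$. Hence

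$$\mathcal L_0\ge H(\nu_k)+\int\bar q_k\,|f-\Pi f|^2. \tag{S4}$$

In particular $H(\nu_k)$ is bounded, and we may assume $\nu_k\to\nu$. We have $H(\nu_k)\ge G(0)$ and $H(\nu^*)\le G(0)+\lambda$. By (S3), the integral in (S4) is therefore $O(\varepsilon L)$.

For fixed $\eta\in(0,1)$ put $A_\eta=\{z:f(z)\cdot a_1>\eta\chi\}$, so that $A_{1/2}=D_1$. On $A_\eta$ we have $|f-\Pi f|\ge\eta\sqrt\chi-C$. Thus $\bar q_k(A_\eta)=O(Le^{-L})$, and Lemma S1 gives

$$p(A_\eta)\le e^{-(\theta(\nu)-o(1))L}. \tag{S5}$$

Let $u_\eta$ be the probability that the code of a rare observation lies in $A_\eta$. Outside $A_\eta$, the decoded output is at distance at least $(1-\eta)\sqrt\chi-C$ from that observation. With (S1),

$$\mathcal L_1\ge\Big[u_\eta\ln\frac1{p(A_\eta)}-\ln2\Big]+(1-u_\eta)\big[(1-\eta)^2-o(1)\big]\chi. \tag{S6}$$

The first term bounds the KL part of $\mathcal L_1$, and the second bounds its reconstruction part.

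#### S2.3 The case $\lambda=0$

By (S3), (S4) and Lemma S1, $H(\nu)=G(0)$, so $\theta(\nu)\ge\theta_0$. Since $\mathcal L_0\ge G(0)$, the trial bounds give

$$\mathcal L_1\le(1+o(1))\min(\chi,\theta_0L). \tag{S7}$$

In case (a), $\theta_0L\ge(1+\delta)\chi$ for some $\delta>0$. Equations (S5)–(S7) give $\limsup u_\eta\le2\eta/\delta$. For $\eta\le1/2$ we have $u_{1/2}\le u_\eta$, so $u_{1/2}\to0$. This proves (a).

In case (b), $\chi\ge(1+\delta)\theta_0L$ for some $\delta>0$, because $\ln\chi=o(\chi)$. Choose $\eta$ with $(1-\eta)^2(1+\delta)>1$. Equations (S5)–(S7) then force $u_\eta\to1$. The KL part of $\mathcal L_1$ is therefore at least $(\theta_0-o(1))L$, which leaves a reconstruction error $o(L)=o(\chi)$. Hence $u_{1/2}\to1$.

Now take $\eta=1/2$. Equation (S5) gives $\ln(1/\hat\varepsilon)\ge(\theta_0-o(1))L$, while (S6) and (S7) give $\ln(1/\hat\varepsilon)\le(\theta_0+o(1))L$.

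#### S2.4 The case $\lambda>0$

Here $\mathcal L_1=O(1/\varepsilon)=O(L)=o(\chi)$, so $u_{1/2}\to1$. Equations (S3)–(S6) give

$$G(\lambda)\ge H(\nu)+\lambda\limsup\frac{\ln(1/\hat\varepsilon)}L\ge H(\nu)+\lambda\theta(\nu)\ge G(\lambda).$$

Thus $\nu$ minimizes (5), and the upper limit equals $\theta(\nu)=\theta_\lambda$. By (S5) the lower limit is no smaller. This proves (6). ∎

### S3 Proof of Theorem 2

#### S3.1 Reduction to one posterior

Put $\ell=\ln(1/\varepsilon)$, so that $L=O(\ell)$. With the conditional-mean decoder,

$$\mathcal L=\chi\int\frac{(1-\varepsilon)q_0\cdot\varepsilon q_1}{(1-\varepsilon)q_0+\varepsilon q_1}+(1-\varepsilon)\mathrm{KL}(q_0)+\varepsilon\,\mathrm{KL}(q_1).$$

By (S3), $\mathcal L=O(\varepsilon L)$. The mean and covariance of $q_0$ are therefore within $O(\sqrt{\varepsilon L})$ of those of the prior. It follows that $(1-\varepsilon)q_0=(1+O(\varepsilon^{1/3}))p$ on $|z|\le L$, and that both measures give the exterior a mass at most $e^{-L^2/4}$. Hence $\mathcal L/\varepsilon\ge J(q_1)-o(1)$, where

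$$J(q)=\mathrm{KL}(q)+\frac\chi\varepsilon\,g,\qquad g=\int\frac{p\cdot\varepsilon q}{p+\varepsilon q}.$$

Conversely, the choice $q_0=p$ gives $\mathcal L/\varepsilon\le J(q_1)$ for every $q_1$. The rare posterior $q=q_1$ of an optimal sequence thus minimizes $J$ up to $o(1)$.

Write $\kappa=\mathrm{KL}(q)$ and $T=\kappa-\ell$. Use the principal axes of $q$, and put $z_i=\mu_i+s_iN_i$ with independent standard normal $N_i$. Then $\ln(q/p)=\kappa-W$, where

$$W=\sum_iW_i,\qquad W_i=\tfrac12(1-s_i^2)(N_i^2-1)-\mu_is_iN_i.$$

In these variables,

$$g=e^{-\kappa}\,\mathbb E\frac1{e^{-T}+e^{-W}}. \tag{S8}$$

A polynomial $V$ of degree at most two in Gaussian variables satisfies $\|V\|_4\le3\|V\|_2$ [18]. If $V$ is centered, Hölder's inequality gives $\mathbb EV_+\ge\|V\|_2/18$. The Paley–Zygmund inequality then gives

$$\mathbb P(V\ge c\|V\|_2)\ge c. \tag{S9}$$

#### S3.2 The smallest overlap at a given KL cost

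Let $\omega(T)=2\sqrt{T/(\pi e)}$.

**Lemma S2.** *As $T\to\infty$, uniformly over Gaussians with $\mathrm{KL}(q)\ge T$,*

$$\mathbb E\min(e^W,e^T)\ge(1-o(1))\,\omega(T).$$

*Asymptotic equality holds when $q=\mathcal N(0,\operatorname{diag}(s^2,1,\dots,1))$ with $s<1$.*

*Proof.* Some coordinate $i$ contributes at least $T/d$ to the KL cost. With $W'=W-W_i$,

$$\min(e^W,e^T)\ge\min\big(e^{W_i},e^{T-\sqrt T}\big)\,\min\big(e^{W'},e^{\sqrt T}\big),$$

and the two factors are independent. The mean of the second is at least $1-o(1)$. When $\|W'\|_2$ stays bounded, this follows from $e^x\ge1+x$ and uniform integrability. When $\|W'\|_2\to\infty$, it follows from (S9).

Since $\omega(T-\sqrt T)\sim\omega(T)$, it remains to treat one coordinate with KL cost at least $T/d$. By symmetry we may take $W(y)=\frac12(1-s^2)(y^2-1)+hy$, where $h=|\mu|s$ and $y$ is standard normal with density $\varphi$.

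If $s>1$, then $\mu^2+s^2\ge2T/d$, so $\|W\|_2\ge c\sqrt T$. Equation (S9) gives the larger bound $ce^{c\sqrt T}$. If $s\le1$, we use

$$\frac Td\le\frac{\mu^2}2+\ln\frac1s,\qquad e^{W(y)}\varphi(y)\ge\frac{e^{hy-s^2y^2/2}}{\sqrt{2\pi e}}. \tag{S10}$$

Suppose $h\ge T^{-1/4}$. Then $1/s\le|\mu|T^{1/4}$, and (S10) gives $|\mu|\ge y_0:=\sqrt{T/d}$ for large $T$. Hence $hy_0-s^2y_0^2/2\ge hy_0/2\ge cT^{1/4}$. Since $W$ increases on $y\ge0$, the expectation is at least

$$\min(e^{W(y_0)},e^T)\,\bar\Phi(y_0)\ge cT^{-1/2}e^{cT^{1/4}},$$

which again exceeds $\omega(T)$.

Suppose $h<T^{-1/4}$. By (S10), either $\ln(1/s)\ge T/2d$ or $\mu^2\ge T/d$. In both cases $s=O(T^{-3/4})$. On $|y|\le\sqrt{2T}-1$ we then have $W\le T$ and $s^2y^2\to0$. Integrating (S10) over this interval and using $\cosh(hy)\ge1$ gives $(1-o(1))\omega(T)$.

For the stated extremal posterior, $h=0$ and $s\to0$. The interval $|y|\le\sqrt{2T}$ contributes at most $(1+o(1))\omega(T)$. The rest contributes at most $2e^T\bar\Phi(\sqrt{2T})\to0$. ∎

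The integrand in (S8) lies between $(1-e^{-\sqrt T})\min(e^W,e^{T-\sqrt T})$ and $\min(e^W,e^T)$. Therefore, whenever $T\to\infty$,

$$g\ge(1-o(1))\,\varepsilon e^{-T}\omega(T), \tag{S11}$$

with asymptotic equality for the extremal posterior. Take that posterior with $e^T=\chi\,\omega(\ln\chi)$ as one trial state, and $q=p$ as another. For the optimal sequence this gives

$$J\le\min(\chi,J^*)+o(1),\qquad J^*=L+\ln\omega(\ln\chi)+1. \tag{S12}$$

Equation (9) is the condition $\chi=J^*$.

#### S3.3 There are only two branches

Put $u=1-g/\varepsilon=\mathbb E(1+e^{W-T})^{-1}$, so that $J=\kappa+\chi(1-u)$. We show that, along a subsequence, either $u\to1$, or $\kappa\to0$ and $J=\chi+o(1)$.

If $\chi/\ell\to\infty$, then (S12) gives $u\to1$. Otherwise we may assume $\chi/\ell\to\tau<\infty$ and $u\to u_\infty$. Since $\kappa=O(\ell)$, the polynomials

$$\frac1\ell\ln\frac qp=\frac1\ell\sum_i\Big[\ln\frac1{s_i}+\frac{(\mu_i+s_iN_i)^2-N_i^2}2\Big]$$

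converge along a subsequence to a nonnegative polynomial $Y$. We have $\kappa/\ell\to\mathbb EY$ and $u_\infty\le\mathbb P(Y\ge1)$. By (S12),

$$\mathbb EY+\tau(1-u_\infty)\le\min(\tau,1)\le u_\infty+\tau(1-u_\infty).$$

Hence $\mathbb EY\le u_\infty\le\mathbb P(Y\ge1)$. This forces $Y\in\{0,1\}$ almost surely, so the polynomial $Y$ is constant.

If $Y\equiv1$, then $u\to1$. If $Y\equiv0$, then $\kappa=o(\ell)$. Using $\|W\|_2\le C(1+\kappa)$ and Chebyshev's inequality,

$$u\le\sqrt\varepsilon+\mathbb P(\kappa-W\ge\ell/2)\le\sqrt\varepsilon+C(1+\kappa)^2/\ell^2.$$

Thus $\chi u=o(1+\kappa)$. The bound $J\le\chi+o(1)$ now gives $\kappa\to0$ and $J=\chi+o(1)$.

#### S3.4 The resolved branch

Suppose $u\to1$. By (S9), $1-u\ge c/(1+e^T)$, so $T\to\infty$. Put $x=\chi g/\varepsilon$. Then $J=\ell+T+x$, and (S11) gives

$$T\ge\ln\chi+\ln\omega(T)-\ln x-o(1).$$

By (S12), $x\le2\ln\chi$, so $T\ge(1-o(1))\ln\chi$. It follows that

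$$J\ge J^*+(x-1-\ln x)-o(1).$$

Comparison with (S12) gives $J=J^*+o(1)$, $x\to1$ and $e^T\sim\chi\,\omega(\ln\chi)$.

The two branches thus have losses $\chi+o(1)$ and $J^*+o(1)$. The derivative of $\chi-J^*$ with respect to $\chi$ tends to one, so the sign of $\chi-\chi_b$ selects the branch as claimed. On the second branch the reconstruction term of $\mathcal L$ is $O(\varepsilon)=o(\varepsilon\chi)$, so the rare class is resolved.

It remains to show that $\hat\varepsilon\sim g$, since $g\sim\varepsilon/\chi$. Let $v=\varepsilon q/p$, so that $g=\int p\,v/(1+v)$. By Lemma S2,

$$\int p\min(1,ve^{-\sqrt T})=e^{-\kappa}\,\mathbb E\min(e^W,e^{T-\sqrt T})\ge(1-o(1))g.$$

For fixed $R\ge2$, the set $\{v\le R\}$ contributes at most $(1+R)e^{-\sqrt T}g$ to the left side. Hence $p(v>R)\ge(1-o(1))g$. On the other hand,

$$g\ge\frac R{1+R}\,p(v>R)+\frac13\,p(\tfrac12<v\le R).$$

Letting $R\to\infty$ shows that $p(v>\frac12)$ and $p(v>2)$ are both asymptotic to $g$. Within $|z|\le L$, the domain $D_1=\{\varepsilon q_1>(1-\varepsilon)q_0\}$ lies between these two sets. The exterior is negligible. ∎

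### S4 Strong separation

We treat together the setting of Theorem 3 and that of Theorem 1(c). Put

$$t=\sqrt{2\ln\chi},\qquad\Lambda=(\min_j\pi_j)\ln\chi.$$

In both settings $\Lambda\to\infty$.

#### S4.1 Ground states and the trial encoder

Disjointness gives $b_j\le2\max_i|m_i|$. The energy (11) is therefore coercive, and ground states exist. They have no gaps. Otherwise the groups of rods on the two sides of a gap could be translated separately, and both would need to have weighted mean zero.

For two classes put $P=\sqrt{\varepsilon(1-\varepsilon)}$ and $\Delta=b_0+b_1$. The weighted mean is zero, so $E=\frac12P^2\Delta^2-\sum_j\pi_j\ln b_j$. The minimum has $b_j=\pi_j/P$ and, up to reflection, $m_0=-\varepsilon/P$ and $m_1=(1-\varepsilon)/P$. These are the rods of Section 4.2, and

$$E^*=\tfrac12+\ln P-\sum_j\pi_j\ln\pi_j. \tag{S13}$$

To construct a trial encoder, fix $\eta>0$. Choose vectors $v_1,\dots,v_M$ with $\mathbb E\min_k|\xi-v_k|^2\le\eta$ for every class. Choose $R$ with $2\bar\Phi(R/2)\max_{k,l}|v_k-v_l|^2\le\eta$.

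Send each observation to the nearest point $a_j+v_k$. Given a ground state, encode this point in the first latent coordinate by

$$\mathcal N(m_j+kRs_j,\ s_j^2),\qquad s_j=\frac{b_j}{t+MR},$$

and in the other coordinates by the prior. When the first coordinate is in $I_j$, decode to the point of class $j$ whose latent mean is nearest. Elsewhere output any fixed center.

The code leaves its rod with probability at most $2\bar\Phi(t)=o(1/\chi)$. The reconstruction error is therefore at most $4\eta+o(1)$. The probability of sending an observation to another class tends to zero, and it is eventually zero for bounded shapes. All $s_j$ tend to zero. Evaluating (2) and letting $\eta\downarrow0$ gives, in both settings,

$$\mathcal L\le\ln t-\tfrac12+E^*+o(1)=O(\ln\Lambda). \tag{S14}$$

#### S4.2 Reduction to disjoint ellipsoids

**Lemma S3.** *Let $\delta=\Lambda^{-1/4}$. Along an optimal sequence one can choose a radius $\rho\sim t$ and, for each class, the posterior $q_j=\mathcal N(\mu_j,\Sigma_j)$ of one of its observations, with the following properties.*

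1. *$\sum_j\pi_j\mathrm{KL}(q_j)\le\mathbb E\,\mathrm{KL}(q_X)+o(1)$.*
2. *The ellipsoids $B_j=\{(z-\mu_j)^\top\Sigma_j^{-1}(z-\mu_j)\le\rho^2\}$ are disjoint.*
3. *Each $B_j\setminus D_j$ has volume at most $\chi^{-\delta}$.*

*Proof.* Draw one observation from each class. Call the draw good if each observation has $|\xi|\le\chi^{1/4}$ and per-example loss at most $\delta^2\ln\chi$. By Markov's inequality and (S14), the draw fails to be good with probability $O(\Lambda^{-1/2}\ln\Lambda)=o(1/\ln\Lambda)$.

The mean of $\sum_j\pi_j\mathrm{KL}(q_j)$ over all draws is $\mathbb E\,\mathrm{KL}(q_X)=O(\ln\Lambda)$. Some good draw therefore satisfies property 1.

For this draw, $q_j(D_j^c)\le C\chi^{-1}\ln\chi$. By (2), every principal standard deviation lies between $\frac12\chi^{-\delta^2}$ and $C\sqrt{\ln\chi}$. Define $\rho$ by $(\rho+1)^2=2(1-2\delta)\ln\chi$.

On the enlarged ellipsoid of radius $\rho+1$, the density of $q_j$ is at least $c(\ln\chi)^{-d/2}\chi^{-1+2\delta}$. The part of this ellipsoid outside $D_j$ therefore has volume at most

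$$C(\ln\chi)^{1+d/2}\chi^{-2\delta}\le\chi^{-\delta},$$

where we used $\delta\ln\chi\ge(\ln\chi)^{3/4}$. This gives property 3.

If $B_i$ and $B_j$ had a common point, the ball of radius $\frac12\chi^{-\delta^2}$ around it would lie in both enlarged ellipsoids. Since $D_i$ and $D_j$ are disjoint, this ball would have volume at most $2\chi^{-\delta}$. Its volume is $c\chi^{-d\delta^2}$, a contradiction. ∎

Let $b_j$ now denote the shortest semiaxis of $B_j$, and let $e_j$ be its direction. By (2),

$$\mathrm{KL}(q_j)\ge\ln\rho-\tfrac12+\tfrac12|\mu_j|^2-\ln b_j+Q_j, \tag{S15}$$

where $Q_j\ge0$ is the contribution of the other $d-1$ standard deviations. The inscribed balls are disjoint, so $b_i+b_j\le|\mu_i-\mu_j|$ for $i\ne j$.

#### S4.3 Proof of Theorem 3

Equations (S14) and (S15) and Lemma S3 give

$$\sum_j\pi_j\left(\tfrac12|\mu_j|^2-\ln b_j+Q_j\right)\le E^*+o(1). \tag{S16}$$

Since $b_j\le2\max_i|\mu_i|$, the means are bounded. The $b_j$ and the other standard deviations then stay in a compact subset of $(0,\infty)$. Pass to a subsequence on which $\mu_j$, $b_j$ and $e_j$ converge, and use the same symbols for the limits.

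The other semiaxes of $B_j$ diverge. Every compact subset of the open slab $\{|e_j\cdot(z-\mu_j)|<b_j\}$ is therefore eventually contained in $B_j$. These slabs are disjoint, so they are parallel, and we may take all $e_j=e$.

With $m_j=e\cdot\mu_j$, the slabs define a rod configuration. Its energy is at least $E^*$ and at most the lower limit of the left side of (S16). It is therefore a ground state. Moreover, the KL term alone attains the bound (S14). This proves (12) and shows that the reconstruction error vanishes. Property 3 of Lemma S3 gives the statement about the domains, and hence (13).

For prototypes, the $q_j$ are the class posteriors. For each fixed $z$,

$$\rho^{-2}\ln q_j(z)\to-\frac{(e\cdot z-m_j)^2}{2b_j^2}.$$

Outside a null set, exactly one class maximizes this limit, and its responsibility tends to one. The conditional-mean decoder then satisfies $f(z)/\sqrt\chi\to\alpha_j$ for that class. Dominated convergence completes the proof. ∎

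#### S4.4 Proof of Theorem 1(c)

Put $\Delta=|\mu_1-\mu_0|$, $\bar\mu=(1-\varepsilon)\mu_0+\varepsilon\mu_1$ and $x=\varepsilon(1-\varepsilon)\Delta^2$. Combining (S13)–(S15) with Lemma S3 gives

$$\tfrac12|\bar\mu|^2+\tfrac12(x-1-\ln x)+(1-\varepsilon)\ln\frac\Delta{b_0}+\varepsilon\ln\frac\Delta{b_1}\le o(1).$$

All four terms are nonnegative, so each tends to zero. Using also $b_0+b_1\le\Delta$, we obtain

$$\mu_0\to0,\qquad b_0\sim|\mu_1|\sim\varepsilon^{-1/2},\qquad e^{-o(1/\varepsilon)}\le b_1=o(\varepsilon^{-1/2}).$$

The domain $D_1$ avoids the ball of radius $b_0$ about $\mu_0$ and contains the ball of radius $b_1$ about $\mu_1$. Both statements hold up to sets of volume $\chi^{-\delta}=e^{-\Lambda^{3/4}/\varepsilon}$, which are negligible.

The exterior of the first ball and the interior of the second each have prior mass $e^{-(1+o(1))/2\varepsilon}$. This proves (7). The class is resolved because its reconstruction error is at most $\mathcal L/\varepsilon=o(\chi)$. ∎

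#### S4.5 Structured hosts and Corollary 4

Let the host consist of $K\ge2$ prototypes with internal coupling $\chi_h$. Take a host state that minimizes $H$, keep its decoder, and select one best posterior for each prototype. This gives a deterministic minimizer. Applying Section S4.3 as $\chi_h\to\infty$ gives, along subsequences, a common direction with

$$e^\top\Sigma_j^{-1}e\ge(1-o(1))\,\frac{2\ln\chi_h}{b_j^2}\qquad\text{for all }j.$$

Hence $\theta_0=O(1/\ln\chi_h)$.

For Corollary 4, consider ground states as $\varepsilon\to0$. Appending a rod to a ground state of the common classes changes the energy by $O(\varepsilon)$. Conversely, the rare rod $(m,b)$ satisfies $b\le|m|+|m_1|$, where rod 1 is a common one. Its own cost $\frac12m^2-\ln b$ is therefore at least $-C-|m_1|$. By coercivity, the common rods converge along subsequences to a ground state of the common classes. That state has no gaps, and it extends to both sides of the origin.

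The rare rod minimizes its own cost in the space left free. This cost is bounded above, so its length is bounded below and it cannot fit in the shrinking gaps. It therefore lies beyond an end of the stack.

If that end is at limiting distance $w$ from the origin, minimizing $\frac12(w+b)^2-\ln b$ gives the limiting rod $(w,\sqrt{w^2+4})$, up to reflection. Since $w$ is bounded, (13) gives the corollary. For two equally common classes $w=2$, and $\bar\Phi(2)-\bar\Phi(2\sqrt2)=0.0204\ldots$ ∎

### S5 Scope of the results

The theorems are asymptotic and concern global optima with unrestricted maps, a fixed prior and a fixed reconstruction weight. They do not assert that training reaches these optima. The numbers quoted from our formulas are evaluations, not simulations. The limit in Theorem 3 is approached only on the scale of $\ln\chi$, as (8) illustrates.

Theorem 1 requires bounded shapes, and part (b) excludes at most countably many values of $\lambda$. For a general host its exponent is characterized by (5) and is not given in closed form. Rare states at bounded coupling, including the states adsorbed in walls in [6], are not treated.
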